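# Uniform validity of causal discovery over all hidden variable structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery with hidden variables is usually justified one graph at a time, in the large sample limit, by the fact that unfaithful parameters have Lebesgue measure zero. This paper proves a finite sample guarantee, under the same measure, that is the same for every discrete causal graph. Take any sound rule that derives a polynomial identity among causal effects from d-separations. If the independencies hold to within $\varepsilon$, then outside a small fraction of the parameter space the conclusion holds to within $O(\varepsilon^{\kappa})$. The exponent $\kappa$ is absolute, and no constant depends on the number of hidden variables, their state spaces or their connections. No faithfulness condition is assumed. We obtain confidence intervals whose coverage, averaged over parameters, is guaranteed for every structure and sample size, and which shrink polynomially whenever the Markov equivalence class identifies the effect. For Y structures the rate is the optimal $m^{-1/2}$ in the sample size $m$.

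## 1 Introduction

An investigator who infers causation from observational data knows neither how many variables are hidden nor how they are connected. Mani, Spirtes and Cooper (2006) showed that some causes can nevertheless be found by scoring graphs without hidden variables. If the Y structure $W_1\to X\leftarrow W_2$, $X\to Z$ is the best of the 543 directed acyclic graphs (DAGs) on four variables in the large sample limit, then $X$ is an unconfounded cause of $Z$. One of their aims was to quantify the support that a finite sample gives to this claim. They used the normalized score for that purpose, and described it as a heuristic substitute for a Bayesian average over infinitely many hidden variable structures.

Like the FCI algorithm (Spirtes et al., 2000), their method assumes faithfulness. For a fixed discrete graph, unfaithful parameters have Lebesgue measure zero (Meek, 1995), and there are topological analogues (Lin & Zhang, 2020; Boeken et al., 2024). Such results say nothing about a given sample size. Robins and Wasserman (1999) questioned their relevance when there are very many potential confounders. Robins et al. (2003) proved that consistency cannot be uniform in the parameters, and Zhao (2026) gives lower bounds on the length of uniformly valid intervals in linear Gaussian models.

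Uniformity can be restored by stronger assumptions, such as strong faithfulness (Zhang & Spirtes, 2003) or, without hidden variables, $k$-triangle faithfulness (Spirtes & Zhang, 2014). The measure zero argument does not support these assumptions. Uhler et al. (2013) showed, for linear Gaussian networks, that the fraction of parameters violating strong faithfulness can tend to one as the graph grows. Their upper bound on this fraction has constants and an exponent that depend on the graph. In discrete networks too, a long hidden chain makes two d-connected variables nearly independent for most parameters.

We show that near violations of faithfulness, however common, rarely mislead. Under Lebesgue measure, a d-connection that leaves little trace in the observed distribution also has little influence on any conclusion that relied on its absence. The results are as follows.

1. Every sound rule tolerates approximate premises, with one bound for all hidden variable structures (Theorem 1).
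2. Every causal effect has a confidence interval that is valid for all structures and shrinks polynomially whenever the equivalence class identifies the effect (Theorem 2).
3. For Y structures the interval has length $O(m^{-1/2})$ (Theorem 3). This yields rigorous bounds on the full Bayesian analysis, although no hidden variable model is scored (Corollary 1).
4. The normalized score of the Y structure does not itself have such a guarantee (Theorem 4).

These guarantees are worst case over structures and average case over parameters, so they are compatible with the theorem of Robins et al. To our knowledge they are the first of this kind that hold without restriction on the hidden part of the network.

Section 2 gives the framework. Section 3 defines causal rules and the cost of a d-connection. Section 4 contains the main theorems and proofs, and Section 5 discusses their scope. Appendix A treats the normalized score.

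## 2 Background

Upper case letters denote variables, bold letters denote sets, and lower case letters denote values. The parents of the members of $\mathbf S$ form the set $\mathrm{pa}(\mathbf S)$.

### 2.1 Causal Bayesian networks with hidden variables

Fix a set $\mathbf O$ of measured variables with $K$ joint states. A *structure* $G$ is a finite DAG on $\mathbf O\cup\mathbf H$, where $\mathbf H$ is any set of hidden variables, together with their numbers of states. Each variable $V$ takes values in $\{0,\dots,r_V-1\}$, with $2\le r_V<\infty$.

A *network* is a structure with a complete conditional probability table $\theta_V$ for each variable. A table has one row for each configuration of the parents. Setting $\mathbf X\subseteq\mathbf O$ to $\mathbf x$ produces the distribution

$$P_{\mathbf x}(\mathbf o)=\sum_{\mathbf h}\ \prod_{V\notin\mathbf X}\theta_V(v\mid \mathrm{pa}_V)$$

on the states $\mathbf o$ that agree with $\mathbf x$. The empty intervention gives the observed distribution $P$. The *profile* $Q$ of the network lists all the numbers $P_{\mathbf x}(\mathbf o)$. There are $\prod_{V\in\mathbf O}(r_V+1)\le K^2$ interventions.

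### 2.2 The uniform measure on parameters

For a given structure, $\Pr$ and $\mathbb E$ refer to normalized Lebesgue measure on the tables. All rows are then independent and uniform on their simplices. This is the measure in Meek's theorem and the prior of Cooper and Herskovits (1992).

An entry of a row of length $r$ has mean $1/r$ and variance $(r-1)/(r^2(r+1))$. The product of any two entries of one table has mean at least $1/(r(r+1))$.

A dataset $D$ consists of $m$ independent cases from $P$, with empirical distribution $\hat P$. For events involving $D$, $\Pr$ includes the sampling.

### 2.3 Independence statements

A *statement* is a triple $(A,B\mid\mathbf C)$ with $A\ne B$ in $\mathbf O$ and $\mathbf C\subseteq\mathbf O\setminus\{A,B\}$. The corresponding independence holds in $P$ exactly when all the polynomials

$$f_{ab|\mathbf c}(P)=P(a,b,\mathbf c)P(\mathbf c)-P(a,\mathbf c)P(b,\mathbf c)$$

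vanish. We write $f_{ab}$ when $\mathbf C$ is empty. For a set $\mathcal I$ of statements, $\Delta_{\mathcal I}(P)$ is the largest $|f_{ab|\mathbf c}(P)|$ over its statements and their values, and is zero if $\mathcal I$ is empty.

A structure *satisfies* $\mathcal I$ if each statement in $\mathcal I$ is a d-separation in it. A *Markov equivalence class* consists of all structures that satisfy the same statements.

### 2.4 Two inequalities for polynomials

Let $p$ be a nonzero real polynomial, evaluated at a uniform random point of a convex body in $\mathbb R^n$, and let $s>0$. If $p$ has degree at most two, the Remez inequality of Brudnyi and Ganzburg (1973) gives

$$\Pr\big(|p|\le s\sup|p|\big)\le 4n\sqrt s. \tag{1}$$

If $p$ has degree at most four, the inequality of Carbery and Wright (2001) gives

$$\Pr\big(|p|\le s\,\mathbb E|p|\big)\le c_0s^{1/4}, \tag{2}$$

where $c_0$ is an absolute constant, independent of the body and of $n$.

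## 3 Causal rules and costs

### 3.1 Sound rules

**Definition 1 (Sound rule).** A *sound rule* is a pair $(\mathcal I,g)$, where $\mathcal I$ is a set of statements and $g$ is a real polynomial such that $g(Q)=0$ for every network whose structure satisfies $\mathcal I$. We write $\|g\|$ for the sum of the absolute values of the coefficients of $g$.

Premises that assert a dependence enter as factors of $g$. For example, the Y rule has

$$\mathcal I_Y=\{(W_1,W_2\mid\emptyset),\ (W_1,Z\mid X),\ (W_2,Z\mid X)\},$$

$$g=f_{w_1x}\,f_{w_2x}\,\big(P(x,z)-P(x)P_x(z)\big).$$

It says that if $X=x$ is associated with both $W_1$ and $W_2$, then $P_x(z)=P(z\mid x)$. Its soundness is a special case of Lemma 4 below.

**Definition 2 (Identified effect).** A Markov equivalence class $\mathcal M$ *identifies* the effect $e=P_{\mathbf x}(\mathbf z)$ if there are polynomials $g_1,g_2$ such that $e=g_1(P)/g_2(P)$ in every network with positive tables and structure in $\mathcal M$. We require $g_2$ to be positive on strictly positive distributions.

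Any formula built from sums, products and ratios of observed probabilities has this form. This includes the output of the complete identification algorithm of Jaber et al. (2019).

Each identified effect gives a sound rule. Let $\mathcal I_{\mathcal M}$ be the set of statements satisfied in $\mathcal M$. Let $\Gamma_{\mathcal M}$ be the product, over all other statements, of $\sum_{a,b,\mathbf c}f_{ab|\mathbf c}^2$. Put

$$g_{\mathcal M}(P,e)=\Gamma_{\mathcal M}(P)\,\big(g_2(P)\,e-g_1(P)\big). \tag{3}$$

Consider a structure that satisfies $\mathcal I_{\mathcal M}$. If it lies in $\mathcal M$, the second factor vanishes for positive tables, and by continuity for all tables. Otherwise it satisfies a further statement and the first factor vanishes. Hence $(\mathcal I_{\mathcal M},g_{\mathcal M})$ is sound.

### 3.2 The cost of a d-connection

For a hidden variable $H$ let $b(H)=\lceil\log_2r_H\rceil$, and for $\mathbf F\subseteq\mathbf H$ let $b(\mathbf F)=\sum_{H\in\mathbf F}b(H)$. Form $G^{\mathbf F}$ from $G$ by deleting *all* arcs into each node that has a hidden parent outside $\mathbf F$. In $G^{\mathbf F}$, hidden nodes outside $\mathbf F$ have no children.

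**Definition 3 (Cost).** The *cost* of $\mathcal I$ in $G$ is the least $b(\mathbf F)$ such that $G^{\mathbf F}$ does not satisfy $\mathcal I$. It is infinite if $G$ satisfies $\mathcal I$.

The cost counts the hidden bits involved in the cheapest violation of the premises. We will show that a high cost makes the conclusion nearly true, while a low cost makes the violation visible.

## 4 Uniform validity theorems

Throughout this section $G$ is an arbitrary structure and $0<\alpha<1$.

Write $\theta_V=1/r_V+\phi_V$. Expanding the product gives $P_{\mathbf x}=\sum_{\mathbf S}P^{\mathbf S}_{\mathbf x}$, where $\mathbf S$ ranges over the sets of nodes disjoint from $\mathbf X$ and

$$P_{\mathbf x}^{\mathbf S}(\mathbf o)=\sum_{\mathbf h}\ \prod_{V\in\mathbf S}\phi_V(v\mid\mathrm{pa}_V)\prod_{V\notin\mathbf S\cup\mathbf X}\frac1{r_V}.$$

The $\phi_V$ are independent and centered, so terms with different $\mathbf S$ are orthogonal. This is the decomposition of Hoeffding (1948). We evaluate its second moments by following two copies of the network, a device used for random Boolean networks by Derrida and Pomeau (1986).

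**Lemma 1.** *Let $\mathbf R(\mathbf S)=(\mathbf O\cup\mathrm{pa}(\mathbf S))\setminus\mathbf X$. Then*

$$\sum_{\mathbf S}\ \Big(\prod_{V\in\mathbf R(\mathbf S)}\frac{r_V+1}{2}\Big)\sum_{\mathbf o}\mathbb E\,P_{\mathbf x}^{\mathbf S}(\mathbf o)^2=1 .$$

*Proof.* Call $\mathbf S$ *anchored* if each of its hidden members has a child in $\mathbf S$. If a hidden member has none, summing over its value shows that $P^{\mathbf S}_{\mathbf x}=0$.

Let $\mathbf S$ be anchored, so that $\mathbf S\subseteq\mathbf R=\mathbf R(\mathbf S)$. Expand the square as a sum over pairs of configurations $(\mathbf o,\mathbf h)$ and $(\mathbf o,\mathbf h')$. Different rows of $\phi_V$ are independent and centered. A pair therefore contributes only if it agrees on $\mathrm{pa}(\mathbf S)$, and hence on $\mathbf R$. There are $\prod_{V\in\mathbf R}r_V\prod_{V\notin\mathbf R\cup\mathbf X}r_V^2$ such pairs, and each contributes

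$$\prod_{V\in\mathbf S}\frac{r_V-1}{r_V^2(r_V+1)}\prod_{V\notin\mathbf S\cup\mathbf X}\frac1{r_V^2}.$$

The term of $\mathbf S$ in the lemma thus equals

$$\prod_{V\in\mathbf S}\frac{r_V-1}{2r_V}\prod_{V\in\mathbf R\setminus\mathbf S}\frac{r_V+1}{2r_V}. \tag{4}$$

Now declare each node outside $\mathbf X$ open, independently, with probability $(r_V-1)/(2r_V)$. Consider the set of nodes from which a directed path of open nodes, possibly of length zero, ends in $\mathbf O\setminus\mathbf X$. This set is anchored. It equals a given anchored $\mathbf S$ exactly when all of $\mathbf S$ is open and none of $\mathbf R\setminus\mathbf S$ is. That event has probability (4), so the terms sum to one. □

The next proof deduces exponential decay from a bound in a complex disc. This strategy comes from statistical mechanics; see Barvinok (2016) for related interpolation arguments.

**Lemma 2.** *Let $g$ have degree at most $d$, where $d\ge1$, and let $k\ge0$ be an integer. Suppose that whenever $b(\mathbf F)<k$, $g$ vanishes on every network with graph $G^{\mathbf F}$, whatever its hidden state spaces. Then in $G$, with probability at least $1-\alpha$,*

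$$|g(Q)|\le\|g\|\,(15K^2/\alpha)^{d/2}\,2^{-k/4}.$$

*Proof.* Fix the tables. For complex $t=(t_H)_{H\in\mathbf H}$ let $Q(t)$ have entries

$$P_{\mathbf x}(\mathbf o;t)=\sum_{\mathbf S}P^{\mathbf S}_{\mathbf x}(\mathbf o)\prod_{H\in\mathrm{pa}(\mathbf S)\cap\mathbf H}t_H .$$

When all $t_H$ lie in $[0,1]$, this is the profile of a network. To construct it, give each hidden $H$ an independent switch $\sigma_H\in\{0,1\}$ with mean $t_H$, and regard $(H,\sigma_H)$ as one hidden variable. Draw the value of each $V$ from

$$\frac1{r_V}+\phi_V\prod_{H\in\mathrm{pa}(V)\cap\mathbf H}\sigma_H .$$

Expanding the product and averaging over the switches gives $Q(t)$.

If $t_H=0$ outside $\mathbf F$, each node with a hidden parent outside $\mathbf F$ ignores all its parents. Then $Q(t)$ is the profile of a network with graph $G^{\mathbf F}$. So when $b(\mathbf F)<k$, the polynomial $g(Q(t))$ vanishes on $[0,1]^{\mathbf F}\times\{0\}$, and has no monomial whose variables all lie in $\mathbf F$.

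Substitute $t_H=\zeta^{b(H)}$. The resulting polynomial $\psi(\zeta)$ is divisible by $\zeta^k$, and $\psi(1)=g(Q)$.

Let $|\zeta|=\rho=2^{1/4}$. Since $r_H\ge2^{b(H)-1}+1$,

$$|t_H|^2=2^{b(H)/2}\le2^{b(H)-2}+1\le(r_H+1)/2 .$$

Orthogonality and Lemma 1 now give $\sum_{\mathbf o}\mathbb E|P_{\mathbf x}(\mathbf o;t)|^2\le1$ for each intervention. Also

$$|\psi(\zeta)|^{2/d}\le\|g\|^{2/d}\Big(1+\sum_{\mathbf x,\mathbf o}|P_{\mathbf x}(\mathbf o;t)|^2\Big),$$

so $\mathbb E|\psi(\zeta)|^{2/d}\le\|g\|^{2/d}(1+K^2)$.

The function $|\psi(\zeta)/\zeta^k|^{2/d}$ is subharmonic. By the Poisson inequality, its value at $1$ is at most $(\rho+1)/(\rho-1)<12$ times its mean on the circle $|\zeta|=\rho$. Therefore

$$\mathbb E|g(Q)|^{2/d}\le12(1+K^2)\,\|g\|^{2/d}\rho^{-2k/d}\le15K^2\,\|g\|^{2/d}\rho^{-2k/d}.$$

Markov's inequality completes the proof. □

**Lemma 3.** *There is an absolute constant $c\ge1$ such that, if $\mathcal I$ has finite cost $k$ in $G$, then for all $\varepsilon>0$,*

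$$\Pr\big(\Delta_{\mathcal I}(P)\le\varepsilon\big)\le(K2^k)^c\,\varepsilon^{1/4}.$$

*Proof.* Choose $\mathbf F$ with $b(\mathbf F)=k$ and a statement $(A,B\mid\mathbf C)\in\mathcal I$ that is d-connected in $G^{\mathbf F}$. Put $M=K2^k$. The set $\mathbf O\cup\mathbf F$ has at most $M$ joint states and at most $\log_2M$ members.

We use the subgraph familiar from completeness proofs for d-separation (Geiger & Pearl, 1990; Meek, 1995). In $G^{\mathbf F}$, take a d-connecting path with the fewest colliders, and from each collider take a shortest directed path to $\mathbf C$. These branches are disjoint and meet the main path only where they start. Otherwise, rerouting the main path along a branch that returns to it, or along two branches that meet, would give a d-connecting path with fewer colliders. Let $T$ be the union of the path and its branches.

Let $\mathbf U$ be the set of nodes that have a parent in $T$. Let $\mathbf N$ consist of the sources of $T$ and the members of $\mathbf C$ outside $T$. Every hidden node of $T$ has a child in $T$, so it lies in $\mathbf F$. The arcs into $\mathbf U$ were not deleted, so all parents of $\mathbf U$ in $G$ lie in $\mathbf O\cup\mathbf F$.

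Fix arbitrary tables outside $\mathbf U\cup\mathbf N$. Consider

$$f=f_{00|\mathbf 0}=P(A{=}0,B{=}0,\mathbf C{=}\mathbf 0)\,P(A{\ne}0,B{\ne}0,\mathbf C{=}\mathbf 0)-P(A{=}0,B{\ne}0,\mathbf C{=}\mathbf 0)\,P(A{\ne}0,B{=}0,\mathbf C{=}\mathbf 0).$$

Let $\bar f$ be its average over the tables of $\mathbf N$. This is a polynomial in the tables of $\mathbf U$.

*Step 1: $\sup|\bar f|\ge M^{-3}$.* Choose the tables of $\mathbf U$ so that each node equals the parity of the number of its nonzero parents in $T$. If $\mathbf C=\mathbf 0$, every collider is zero. The sources, $A$ and $B$ are then either all zero or all nonzero. So the second product in $f$ vanishes.

For $i=0,1$, let $E_i$ be the event that all sources equal $i$ and the other members of $\mathbf N$ equal zero. It implies $A=B=i$ and $\mathbf C=\mathbf 0$. Hence $f\ge P(E_0)P(E_1)$.

Each $P(E_i)$ is a convex combination of products that contain one entry from each table of $\mathbf N$, with weights that do not involve those tables. By Section 2.2,

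$$\bar f\ge\prod_{V\in\mathbf N}\frac1{r_V(r_V+1)}\ge M^{-3}.$$

*Step 2: $\|f\|_2\ge M^{-25}$,* where the $L^2$ norm is over the tables of $\mathbf U\cup\mathbf N$. As a function of the tables of $\mathbf U$, every observed probability is a linear combination of at most $M$ monomials, one for each state of $\mathbf O\cup\mathbf F$. Each monomial contains one entry of each table. So $\bar f$ is a sum of at most $M^2$ terms, each involving at most two rows of each table.

Take the Hoeffding decomposition with respect to rows:

$$\bar f=\sum_J\bar f_J,\qquad \bar f_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathbb E[\bar f\mid\text{rows in }J'].$$

A component vanishes unless all rows in $J$ occur in a single term. Thus at most $M^24^{|\mathbf U|}\le M^4$ components are nonzero. Each involves at most two rows per table, has degree at most two in each row, and satisfies $\|\bar f_J\|_2\le\|\bar f\|_2$ by orthogonality.

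For a quadratic $p$ in one row of length $r$, we have $\Pr(|p|\le\sqrt2\|p\|_2)\ge1/2$. So (1) gives

$$\sup|p|\le64\sqrt2\,r^2\|p\|_2\le r^9\|p\|_2 .$$

Applying this one row at a time yields $\sup|\bar f_J|\le M^{18}\|\bar f_J\|_2$. Hence

$$M^{-3}\le\sup|\bar f|\le M^{22}\|\bar f\|_2\le M^{22}\|f\|_2 .$$

*Step 3: small values are unlikely.* Reveal the $j\le\log_2M$ tables of $\mathbf U\cup\mathbf N$ one at a time. Let $h_i$ be the conditional mean of $f^2$ given the first $i$ tables, so that $h_0=\|f\|_2^2$ and $h_j=f^2$.

Given the earlier tables, $h_i$ is a nonnegative polynomial of degree at most four in table $i$, with mean $h_{i-1}$. By induction it is almost surely positive. By (2), the conditional mean of $(h_{i-1}/h_i)^{1/8}$ is at most $1+\int_1^\infty c_0y^{-2}\,dy=1+c_0$. Therefore $\mathbb E(h_0/f^2)^{1/8}\le(1+c_0)^j$, and Markov's inequality gives

$$\Pr(|f|\le\varepsilon)\le M^{\log_2(1+c_0)}\,(M^{25}\varepsilon)^{1/4}.$$

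This bound does not depend on the tables that were fixed, and $\Delta_{\mathcal I}\ge|f|$. □

**Theorem 1.** *There is an absolute constant $\kappa>0$ with the following property. Let $(\mathcal I,g)$ be a sound rule of degree at most $d$, where $d\ge1$. For every structure $G$, with probability at least $1-\alpha$,*

$$|g(Q)|\le\|g\|\,(6K/\alpha)^{d+1}\,\Delta_{\mathcal I}(P)^{\kappa}. \tag{5}$$

*Proof.* Let $k$ be the cost of $\mathcal I$ in $G$. If $k$ is infinite, then $g(Q)=0$. Otherwise put $\kappa=1/(16c)$. Apply Lemma 3 with $\varepsilon$ chosen to make its right side $\alpha/2$. With probability at least $1-\alpha/2$,

$$2^{-k/4}\le(2K/\alpha)^{1/4}\Delta_{\mathcal I}(P)^\kappa .$$

If $b(\mathbf F)<k$, then $G^{\mathbf F}$ satisfies $\mathcal I$. So Lemma 2 applies by soundness, and with probability at least $1-\alpha/2$,

$$|g(Q)|\le\|g\|(30K^2/\alpha)^{d/2}\,2^{-k/4}.$$

Together these imply (5). □

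Theorem 1 does not require $G$ to satisfy the premises of the rule. It includes the structures in which the independencies hold only approximately and the exact conclusion is false.

**Confidence intervals**

Let $\mathcal B$ be the set of distributions $p$ on $\mathbf O$ with $\|p-\hat P\|_1\le\sqrt{2K/(\alpha m)}$. For any $P$, the sampling mean of $\|\hat P-P\|_1^2$ is at most $K/m$. Hence $P\in\mathcal B$ with probability at least $1-\alpha/2$.

**Theorem 2.** *For every effect $e=P_{\mathbf x}(\mathbf z)$ there is an interval $C_\alpha$, computed from $D$ alone, with the following properties.*

1. *For every structure $G$ and every $m$, $\Pr(e\in C_\alpha)\ge1-\alpha$.*
2. *If the equivalence class of $G$ identifies $e$, then for almost all tables every point of $C_\alpha$ is within $O_p(m^{-\kappa/2})$ of $e$.*

*Proof.* There are finitely many equivalence classes over $\mathbf O$. Let $\nu$ of them identify $e$, and let $d$ bound the degrees of their polynomials (3). Define $C_\alpha$ as the smallest interval containing each $e'\in[0,1]$ for which some $p\in\mathcal B$ satisfies

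$$|g_{\mathcal M}(p,e')|\le\|g_{\mathcal M}\|\,(12\nu K/\alpha)^{d+1}\,\Delta_{\mathcal I_{\mathcal M}}(p)^\kappa \tag{6}$$

for all $\nu$ classes. By Theorem 1 at level $\alpha/(2\nu)$, the true pair $(P,e)$ satisfies all these inequalities with probability at least $1-\alpha/2$. This proves the first claim.

For the second claim let $\mathcal M$ be the class of $G$. Almost all tables are positive and, by Lemma 3, have $\Gamma_{\mathcal M}(P)>0$. Fix such tables. Every $p\in\mathcal B$ is within $O_p(m^{-1/2})$ of $P$, and $\Delta_{\mathcal I_{\mathcal M}}(P)=0$. So the right side of (6) is $O_p(m^{-\kappa/2})$. Near $P$, the product $\Gamma_{\mathcal M}g_2$ is bounded away from zero and $g_1/g_2$ is Lipschitz. Dividing (6) by that product gives the claim. □

Theorem 2 covers two cases that Mani et al. left for future work: the Near-Y structure, which has an extra arc $W_1\to Z$, and Y structures with measured confounders.

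**Y structures**

For the Y rule the exponent can be raised to one. Let $\mathbf O=\{W_1,W_2,X,Z\}$; any other measured variables may be counted as hidden. Fix a value $x$, write $\Delta_Y=\Delta_{\mathcal I_Y}$, and define the *strength* and the *bias* by

$$\gamma(P)=\min_{i=1,2}\max_{w_i}|f_{w_ix}(P)|,\qquad \beta=\max_z|P(z\mid x)-P_x(z)| .$$

**Lemma 4.** *Consider any network with $P(x)>0$. Let $\varepsilon^*$ be the maximum of $\Delta_Y$ as the table of $X$ varies and the other tables stay fixed. Then $\gamma^2\beta\le32\varepsilon^*$.*

*Proof.* Since $\beta\le1$, we may assume $32\varepsilon^*<\gamma^2$. The observed distribution is affine in the table of $X$, and the table that always outputs $x$ yields $P_x$. So $P$, $P_x$ and $P'=(P+P_x)/2$ all have $\Delta_Y\le\varepsilon^*$.

By the formula for the covariance of a mixture,

$$f_{w_1w_2}(P')=\tfrac12f_{w_1w_2}(P)+\tfrac12f_{w_1w_2}(P_x)+\tfrac14\prod_{i=1,2}\big(P(w_i)-P_x(w_i)\big).$$

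The product is therefore at most $8\varepsilon^*$ in absolute value, for all $w_1,w_2$. So for one index $i$, every value $w$ of $W_i$ satisfies

$$|P(w)-P_x(w)|\le\sqrt{8\varepsilon^*}<\gamma/2 .$$

Put $q=P(x)$, and choose a value $w$ of this $W_i$ with $q\,|P(w\mid x)-P(w)|\ge\gamma$. Then $q\ge\gamma$ and $q\,|P(w\mid x)-P_x(w)|\ge\gamma/2$.

Given $X=x$, the distribution $P'$ mixes $P(\cdot\mid x)$ and $P_x$ in the ratio $q:1$. The same covariance formula gives

$$4f_{wz|x}(P')=\frac{1+q}{q}f_{wz|x}(P)+(1+q)f_{wz|x}(P_x)+q\big(P(w\mid x)-P_x(w)\big)\big(P(z\mid x)-P_x(z)\big).$$

The last term is thus at most $8\varepsilon^*/q$ in absolute value, for every $z$. Hence $\gamma\beta/2\le8\varepsilon^*/\gamma$. □

**Theorem 3.** *There is an absolute constant $c'$ such that, for every structure $G$, with probability at least $1-\alpha$,*

$$\gamma(P)^{c'}\,\beta\le(K/\alpha)^{c'}\,\Delta_Y(P). \tag{7}$$

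*Consequently there is an interval $C^Y_\alpha$, computed from $D$ alone, that contains $P_x(z)$ with probability at least $1-\alpha$ for every $G$ and $m$. Its length is $O_p(m^{-1/2})$ whenever $G$ satisfies $\mathcal I_Y$ and $\gamma(P)>0$.*

*Proof.* Let $k_X=b(\mathrm{pa}(X)\cap\mathbf H)$, let $k_0$ be the cost of the single statement $(W_1,W_2\mid\emptyset)$, and put $k=\min(k_X,k_0)$. Below, $c_1$ and $c_2$ are absolute constants.

Suppose $b(\mathbf F)<k$. In $G^{\mathbf F}$, the node $X$ has no parents, and $W_1$ and $W_2$ have no common ancestor. So $X$ is not an ancestor of some $W_i$, and is independent of it. Hence Lemma 2 applies to each product $f_{w_1x}f_{w_2x}$. There are at most $K$ such products, each of degree four and norm at most $4K^4$. With probability at least $1-\alpha/2$, therefore,

$$\gamma^2\le(K/\alpha)^{c_1}\,2^{-k/4}. \tag{8}$$

We claim that, with probability at least $1-\alpha/2$,

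$$\gamma^2\beta\le(K2^k/\alpha)^{c_2}\,\Delta_Y(P). \tag{9}$$

If $k=k_0$, this follows from Lemma 3 and $\gamma^2\beta\le1$.

If $k=k_X$, the table of $X$ ranges over a convex body of dimension at most $K2^k$. Condition on all other tables, and choose the polynomial $f$ whose absolute value attains the maximum $\varepsilon^*$ of Lemma 4. It is quadratic in the table of $X$. By (1), with probability at least $1-\alpha/2$,

$$\Delta_Y(P)\ge|f|\ge\big(\alpha/(8K2^k)\big)^2\varepsilon^* .$$

Lemma 4 then gives (9).

By (8), $2^k\gamma^8\le(K/\alpha)^{4c_1}$. Multiplying (9) by $\gamma^{8c_2}$ and using $\gamma\le1$ proves (7).

Define $C^Y_\alpha$ as the smallest interval containing each $e'\in[0,1]$ for which some $p\in\mathcal B$ has either $\gamma(p)=0$ or

$$|e'-p(z\mid x)|\le\Big(\frac{2K}{\alpha\,\gamma(p)}\Big)^{c'}\Delta_Y(p).$$

With probability at least $1-\alpha$, both $P\in\mathcal B$ and (7) at level $\alpha/2$ hold, and then $P_x(z)\in C^Y_\alpha$. If $\Delta_Y(P)=0$ and $\gamma(P)>0$, then as $\alpha m\to\infty$ every point of the interval is within

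$$O_p\big(\alpha^{-c'-1/2}\,m^{-1/2}\big) \tag{10}$$

of $P(z\mid x)$. □

The rate $m^{-1/2}$ cannot be improved even when the Y structure is known to be true. We now return to the full Bayesian analysis that the normalized score was meant to approximate.

**Corollary 1.** *Give every structure the uniform prior on its tables.*

1. *Take any prior over structures, possibly depending on $m$. With prior predictive probability at least $1-\sqrt\alpha$, the posterior probability that $e\in C_\alpha$ is at least $1-\sqrt\alpha$. The same holds for $C^Y_\alpha$.*
2. *Let $\pi_Y(D)$ be the marginal likelihood of the Y DAG. Let $\pi_0(D)$ be any mixture, possibly depending on $m$, of marginal likelihoods of structures in which $X$ is not an ancestor of $Z$. There is an absolute $\lambda>0$ such that, for data drawn from $\pi_Y$, we have $\pi_Y(D)\ge m^\lambda\pi_0(D)$ with probability tending to one.*

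*Proof.* Averaging the coverage bound over structures shows that the posterior probability of noncoverage has mean at most $\alpha$. Markov's inequality gives the first claim.

For the second, take $\alpha=m^{-2\lambda}$, with $\lambda$ small enough that (10) tends to zero. Let $E$ be the event that $C^Y_\alpha$ contains none of the numbers $p(z)$ with $p\in\mathcal B$.

If $X$ is not an ancestor of $Z$, then $P_x(z)=P(z)$. The proof of Theorem 3 therefore gives $\pi_0(E)\le\alpha$. For almost all tables of the Y DAG, $\gamma>0$ and $P(z\mid x)\ne P(z)$, so $\pi_Y(E)\to1$. Finally, the datasets in $E$ with $\pi_Y(D)<m^\lambda\pi_0(D)$ have total $\pi_Y$-probability at most $m^\lambda\alpha\to0$. □

## 5 Discussion

The usual defense of faithfulness appeals to Lebesgue measure. For discrete networks, the same measure supports much more than consistency in the limit: it gives finite sample error bounds that no choice of hidden structure can defeat. These bounds concern the sizes of causal effects. They do not require recovery of the equivalence class, which can be arbitrarily hard.

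The scope has three limits. First, coverage is an average over tables. It is not guaranteed for each parameter value, nor conditionally on the interval being short. Likewise, a sufficiently skeptical prior over structures can outweigh the Bayes factor of Corollary 1.

Second, the measure matters. Under uniform tables, long hidden paths and large parent sets attenuate dependence, and Lemma 1 expresses this exactly. We have not proved analogous results for BDe parameter priors or for linear Gaussian models.

Third, the constants are large and $\kappa$ is small, so the intervals establish rates and are not yet practical. Whether every identified effect admits the rate $m^{-1/2}$ remains open.

## A Appendix: Scoring measure

The interval of Theorem 3 widens when $\gamma$ is small. Selecting the best DAG makes no adequate allowance for weak associations. Fix a BDe score (Heckerman et al., 1995) with positive priors on the 543 DAGs over four binary variables.

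**Theorem 4.** *There are $\delta>0$ and structures $G_m$, in which $X$ is not an ancestor of $Z$, such that the following holds for all large $m$ with probability at least $\delta$. The score of the Y DAG on $m$ cases exceeds every other score by a factor of at least $m^{1/5}$, and $\beta\ge\delta$.*

*Proof.* Let $G_m$ have a binary hidden node $H$ and a hidden root $U$ with $r=\lceil m/\log m\rceil$ states. The parents of $H$ are $W_1,W_2,U$. The parents of $X$ are $H,Z$. There are no other arcs. Code binary values as $\pm1$ and put $s=r^{-1/2}$, so that $ms^2\sim\log m$.

Write the mean of $H$ given $\mathbf w=(w_1,w_2)$ as

$$s\,\xi(\mathbf w)=\sum_u\theta_U(u)\big(2\theta_H(1\mid\mathbf w,u)-1\big).$$

In probability, $r\sum_u\theta_U(u)^2\to2$ and $\sqrt r\max_u\theta_U(u)\to0$. By Lindeberg's theorem, the four numbers $\xi(\mathbf w)$ converge in law to independent $N(0,2/3)$ variables. Let $\omega$ consist of $\xi$ and the tables of the four measured nodes. Every nonempty open set of values of $\omega$ then has probability bounded away from zero for large $m$.

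For fixed $\omega$, $P$ is affine in $s$. At $s=0$ the three blocks $W_1$, $W_2$ and $(X,Z)$ are independent. Writing $I$ for mutual information, consider:

- $I(W_1;W_2)+I(W_1W_2;Z\mid X)$, the divergence from $P$ to the Y model;
- the quantities $I(W_i;X\mid\mathbf C)$ for any $\mathbf C$, and $I(W_1;W_2\mid\mathbf C)$ with $X\in\mathbf C$.

For positive tables each is smooth, nonnegative and zero at $s=0$. So each is $s^2$ times a continuous function of $\omega$, plus $O(s^3)$.

Take the point at which the measured roots are fair, the mean of $X$ given $(h,z)$ is $h/2$, and $\xi=6(w_1+w_2+w_1w_2)$. There

$$P=\big(1+3sx(w_1+w_2+w_1w_2)\big)/16 .$$

The coefficient of $s^2$ is $0$ for the first quantity and at least $9/2$ for the others. Hence there is a small closed ball near this point on which the first coefficient is below $1/4$, the others exceed $3$, and $X$ and $Z$ are dependent at $s=0$. For $\omega$ in this ball and large $m$, both $\beta$ and all $I(X;Z\mid\mathbf C)$ are bounded away from zero. Since $\hat P-P=o_p(s)$, the expansions also hold for $\hat P$, up to $o_p(s^2)$.

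By Stirling's formula, the log score of a DAG with $n$ parameters is

$$-m\,\mathrm{KL}-\tfrac n2\log m+O_p(1)$$

plus a term common to all DAGs, where KL is the divergence from $\hat P$ to its model. The Y DAG has $n=8$, so its value is at least $-(4.25+o_p(1))\log m$.

Suppose a DAG d-separates some $W_i$ from $X$, or $X$ from $Z$, or $W_1$ from $W_2$ by a set containing $X$. Its KL is at least the corresponding information, and $n\ge4$. Its value is therefore at most $-(5-o_p(1))\log m$.

Any remaining DAG has $X$ adjacent to the other three nodes, and has either $W_1$ adjacent to $W_2$ or $W_1\to X\leftarrow W_2$. For binary variables, $n=\sum_V2^{|\mathrm{pa}(V)|}$ is at least the total number of nodes, arcs, triangles and V structures. So $n\ge9$ unless the DAG is the Y DAG, and its value is at most $-4.5\log m+O_p(1)$. The Y DAG thus wins by a factor of at least $m^{1/4-o_p(1)}$. □

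This does not contradict the limit theorem of Mani et al., in which the structure is held fixed. It shows that at every large sample size there is a structure for which, with probability bounded away from zero, the normalized score is close to one on a false causal claim.

## References

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Boeken, P., Forré, P., & Mooij, J. M. (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.

Brudnyi, Yu. A., & Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija*, 7.

Carbery, A., & Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8.

Cooper, G. F., & Herskovits, E. (1992). A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9.

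Derrida, B., & Pomeau, Y. (1986). Random networks of automata: a simple annealed approximation. *Europhysics Letters*, 1.

Geiger, D., & Pearl, J. (1990). On the logic of causal models. *Uncertainty in Artificial Intelligence 4*.

Heckerman, D., Geiger, D., & Chickering, D. M. (1995). Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning*, 20.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19.

Jaber, A., Zhang, J., & Bareinboim, E. (2019). Causal identification under Markov equivalence: completeness results. *ICML*.

Lin, H., & Zhang, J. (2020). On learning causal structures from non-experimental data without any faithfulness assumption. *ALT*. arXiv:1802.07051.

Mani, S., Spirtes, P., & Cooper, G. F. (2006). A theoretical study of Y structures for causal discovery. *UAI*. arXiv:1206.6853.

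Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.

Robins, J. M., Scheines, R., Spirtes, P., & Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika*, 90.

Robins, J. M., & Wasserman, L. (1999). On the impossibility of inferring causation from association without background knowledge. In *Computation, Causation, and Discovery*. AAAI/MIT Press.

Spirtes, P., Glymour, C., & Scheines, R. (2000). *Causation, Prediction, and Search* (2nd ed.). MIT Press.

Spirtes, P., & Zhang, J. (2014). A uniformly consistent estimator of causal effects under the $k$-triangle-faithfulness assumption. *Statistical Science*, 29.

Uhler, C., Raskutti, G., Bühlmann, P., & Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41.

Zhang, J., & Spirtes, P. (2003). Strong faithfulness and uniform consistency in causal inference. *UAI*.

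Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.
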